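# HOW MUCH A NONEXPANSIVE MAP CAN SLOW DOWN THE REGULARIZATION PROXIMAL POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boikanyo and Moroşanu showed that the regularization proximal point method remains strongly convergent when any nonexpansive map $T$ fixing the zeros of the operator $A$ is inserted into it. We estimate what this freedom costs, for each given $A$ and each anchor $u\notin A^{-1}(0)$. Suppose that $A^{-1}(0)$ is affine, the anchoring weights are $(n+1)^{-a}$ with $0<a<1$, the resolvent parameters lie in a compact subset of $(0,\infty)$, and the relative weight of $T$ is bounded away from zero. Then the largest error over all $T$ is given by an explicit modulus of $(A,u)$, up to constant rescalings and a term $O(n^{-a/2})$. For linear $A$ with nonclosed range we obtain the exact order. In that case a single $T$ keeps the error above $c/\sqrt n$ for all anchoring weights, provided that the method starts from the anchor. If moreover the resolvent parameter is constant and $T$ has full relative weight, a single linear $T$ attains the worst order at every step.

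*Mathematics Subject Classification.* 47J25, 47H05, 47H09, 47A20.

*Key words and phrases.* Proximal point algorithm, regularization method, nonexpansive map, rate of convergence, saturation, isometric dilation.

## 1. Introduction

Let $H$ be a real Hilbert space and let $A:D(A)\subset H\to 2^H$ be a maximal monotone operator whose zero set $F:=A^{-1}(0)$ is nonempty. We write $J_\beta=(I+\beta A)^{-1}$ for its resolvents, and $\mathcal T$ for the set of nonexpansive maps $T:H\to H$ with $F\subset\operatorname{Fix}(T)$. We fix an anchor $u\notin F$ and denote by $p$ its metric projection onto $F$. When $A$ is called linear, it is single-valued but may be unbounded.

To obtain strong convergence from the proximal point algorithm [14], Lehdili and Moudafi [9] combined it with Tikhonov regularization. In the form given by Xu [16], their method reads

$$x_{n+1}=J_{\beta_n}(\alpha_nu+(1-\alpha_n)x_n+e_n).\tag{1}$$

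Boikanyo and Moroşanu [2] added a map $T\in\mathcal T$ and considered

$$x_{n+1}=J_{\beta_n}(\alpha_nu+\lambda_nx_n+\gamma_nTx_n+e_n),\tag{2}$$

with nonnegative weights satisfying $\alpha_n+\lambda_n+\gamma_n=1$. In [3, Theorem 6] they proved that $x_n\to p$ whenever $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\ge\beta>0$, and $\|e_n\|$ is summable or $o(\alpha_n)$. Nothing further is asked of $T$, $\lambda_n$ or $\gamma_n$. Thus $T$ has no influence on the limit, and one may ask whether it has any on the speed.

Much is known about related schemes. Rates of metastability and of asymptotic regularity are given in [5, 6, 10], residual rates for an anchored iteration with two maps in [11], and rates under Hölder error bounds in [1]. For linear $A$, constant $\beta_n$ and $\alpha_n=1/(n+1)$, the exact iterates of (1) are ergodic means. Their error is $O(1/n)$ when $u-p$ lies in the range of $A$, and this order is saturated [4]. Converse and saturation theorems for the corresponding stationary regularization are due to Plato [12]. We know of no lower bound that measures the effect of $T$ in (2).

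Our aim is to supply such bounds. We always assume that $\beta_n\ge\beta>0$, that $e_n=0$, and that $\alpha_0=1$, so that the method starts from the anchor. For given $A$, $u$ and control parameters, put

$$E_n:=\sup_{T\in\mathcal T}\|x_n-p\|.$$

The lower bounds require constants $\bar\beta<\infty$ and $\gamma\in(0,1]$ such that

$$\beta\le\beta_n\le\bar\beta\quad\text{and}\quad\gamma_n\ge\gamma(1-\alpha_n)\qquad\text{for all }n.\tag{3}$$

Let $L$ be the largest linear subspace with $p+L\subset F$, let $H_0=L^\perp$, and define for $\delta>0$

$$\varrho(\delta):=\sup\{\|w-p\|:\ w\in p+H_0,\ \ \langle w-J_\beta w,w-p\rangle\le\delta\langle u-w,w-p\rangle\}.\tag{4}$$

The quantities compared in (4) are of the kind used in the variational source conditions of Hofmann, Kaltenbacher and Resmerita [8].

Suppose that $F$ is affine, for instance a single point, that (3) holds, and that $\alpha_n=(n+1)^{-a}$ with $0<a<1$. Theorems 8 and 9 show that, for large $n$,

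$$\tfrac1{16}\varrho(cn^{-a})-Cn^{-a/2}\le E_n\le24\,\varrho(48n^{-a})+Cn^{-a/2}.$$

A generic $T\in\mathcal T$ satisfies the lower bound infinitely often. The upper bound needs neither (3) nor the assumption on $F$.

If $A$ is linear and its range is not closed, the additive terms can be removed. Under the same conditions on the parameters, $E_n\asymp\omega(n^{-a})$, where

$$\omega(\delta)^2:=\delta\,\langle(Q+\delta I)^{-1}(u-p),u-p\rangle,\qquad Q:=I-J_\beta^*J_\beta.\tag{5}$$

Here $\asymp$ means that the ratio of the two sides stays between positive constants for large $n$. For such operators we also construct two maps that depend neither on $n$ nor on $(\alpha_n)$. The first forces $\|x_n-p\|\ge c/\sqrt n$ for all parameters satisfying (3) with given $\beta,\bar\beta,\gamma$ (Theorem 12). The second is linear and forces $\|x_n-p\|\ge c\,\omega(1/n)$ when $\beta_n=\beta$ and $\lambda_n=0$ (Theorem 13). In particular, no smoothness of $u-p$ allows the rate $O(1/n)$ of (1) to be extended to all $T\in\mathcal T$.

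## 2. Preliminary results

After translating and dilating $H$, and replacing $A$ by $\beta A$, we may assume in this section and in all proofs that

$$p=0,\qquad\|u\|=1,\qquad\beta=1.$$

We write $J=J_1$ and $B=I-J$. With $t_n=\gamma_n/(1-\alpha_n)$, and $t_n=1$ if $\alpha_n=1$, the scheme becomes

$$x_{n+1}=J_{\beta_n}(\alpha_nu+(1-\alpha_n)z_n),\qquad z_n=(1-t_n)x_n+t_nTx_n.\tag{6}$$

Clearly $\|z_n\|\le\|x_n\|\le1$ for $n\ge1$.

**Lemma 1.** *The space $H_0$ contains $u$ and the range of $A$. It is invariant under the resolvents and under every $T\in\mathcal T$. In particular, $x_n\in H_0$ for $n\ge1$.*

*Proof.* For $f\in L$ and $b\in Ay$ we have $\langle u,f\rangle\le0$ and $\langle b,f\rangle\le\langle b,y\rangle$. The inequality $\|Tx-f\|\le\|x-f\|$ gives $2\langle x-Tx,f\rangle\le\|x\|^2-\|Tx\|^2$. A linear functional that is bounded above on $L$ vanishes there. Hence $u$, $b$ and $x-Tx$ belong to $H_0$. $\square$

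If $F$ is affine, then $F=L$. Any nonexpansive $T_0:H_0\to H_0$ with $T_00=0$ then extends to the member $f+x\mapsto f+T_0x$ of $\mathcal T$, where $f\in F$ and $x\in H_0$.

Put $q(w)=\langle Bw,w\rangle$. Since $Bw\in A(Jw)$, both terms in $q(w)=\langle Bw,Jw\rangle+\|Bw\|^2$ are nonnegative. This fact and the monotonicity of $B$ give

$$\|Bw\|^2\le q(w)\le\|w\|^2-\|Jw\|^2\le2q(w),\qquad q(sw)\le s\,q(w)\quad(0\le s\le1).\tag{7}$$

We call $w\in H_0$ *$\delta$-admissible* if $q(w)+\delta\|w\|^2\le\delta\langle u,w\rangle$. These are the vectors over which the supremum in (4) is taken.

**Lemma 2.** *The function $\varrho$ is nondecreasing, is bounded by $1$, and tends to $0$ as $\delta\to0$.*

*Proof.* Admissible vectors satisfy $\|w\|^2\le\langle u,w\rangle$, which gives the first two claims. Let $w_k$ be $\delta_k$-admissible, with $\delta_k\to0$. Then $Bw_k\to0$ by (7), so by demiclosedness all weak cluster points of $(w_k)$ lie in $F$. Hence $\limsup\|w_k\|^2\le\limsup\langle u,w_k\rangle\le0$. $\square$

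The next two lemmas each describe a single step of (6).

**Lemma 3.** *Let $0<\alpha\le1$, $\beta'\ge1$ and $r=\max\{24\varrho(24\alpha),3\sqrt\alpha\}$. Then, for all $z\in H_0$,*

$$\|J_{\beta'}(\alpha u+(1-\alpha)z)\|\le\alpha r+(1-\alpha)\max\{\|z\|,r\}.$$

*Proof.* The left side is $(1-\alpha)$-Lipschitz in $z$, so it suffices to consider $\|z\|\le r$. Let $x=J_{\beta'}(\alpha u+(1-\alpha)z)$ and suppose that $\|x\|>r$. There is $b\in Ax$ with $x+\beta'b-\alpha u=(1-\alpha)z$. The squared norm of this vector is at most $(1-\alpha)\|x\|^2$. Since $\|\beta'b-\alpha u\|^2\ge\frac12\|b\|^2-\alpha^2$, it follows that

$$\alpha\|x\|^2+2\langle b,x\rangle+\tfrac12\|b\|^2\le2\alpha\langle u,x\rangle+\alpha^2.$$

Put $w=x+b\in H_0$. Then $Jw=x$ and $q(w)=\langle b,x\rangle+\|b\|^2$. Using $2\alpha\|b\|\le\frac14q(w)+4\alpha^2$, we obtain

$$\alpha\|x\|^2+\tfrac14q(w)\le2\alpha\langle u,w\rangle+5\alpha^2.$$

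As $\|x\|^2\ge6\alpha$, this yields $\frac16\alpha\|x\|^2+\frac14q(w)\le2\alpha\langle u,w\rangle$. By (7),

$$q(w)+\alpha\|w\|^2\le3q(w)+\alpha\|x\|^2\le24\alpha\langle u,w\rangle.$$

The last inequality in (7) now shows that $w/24$ is $24\alpha$-admissible. Therefore $\|x\|\le\|w\|\le r$, a contradiction. $\square$

**Lemma 4.** *Assume (3), and let $\varepsilon=10^{-4}(\gamma/\bar\beta)^2$ and $0<\tau\le1/4$. Suppose that*

$$\tau\le\varepsilon\|w\|^2,\qquad2\|w\|^2\le\langle u,w\rangle,\qquad q(w)\le\varepsilon\tau\langle u,w\rangle.$$

*Put $y=Jw$, and let $P$ be the metric projection onto the segment $[0,y]$. Then $\|y\|\ge\|w\|/2$. Moreover, if $\tau\le\alpha_k\le2\tau$ and $Tx_k=Px_k$, then*

$$\|x_{k+1}-y\|\le\max\{(1-\alpha_k)\|x_k-y\|,\ \|y\|/2\}.$$

*Proof.* Let $m=\langle u,w\rangle$ and $b=Bw$. The hypotheses give $m\le\|w\|\le1/2$ and $\tau\le\varepsilon m/2$. Both $\langle b,y\rangle$ and $\|b\|^2$ are at most $\varepsilon\tau m$, so $\|b\|\le\varepsilon m$. Consequently

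$$\|y\|\ge\|w\|/2,\qquad\tau m\le\|y\|^2,\qquad\langle u-y,y\rangle\ge m-\varepsilon m-m/2\ge m/4.$$

In particular $\|u-y\|\le1$. The vector $g=\alpha_k(u-y)-\beta_kb$ therefore satisfies

$$\langle g,y\rangle\ge\tau m/8,\qquad\|g\|^2\le8\tau^2+2\bar\beta^2\varepsilon\tau m\le6\bar\beta^2\varepsilon\tau m.\tag{8}$$

Write $Px_k=(1-\theta)y$, $h=x_k-Px_k$ and $d=\|x_k-y\|$. Then $z_k-y=-\theta y+(1-t_k)h$. The projection inequality $\langle h,\theta y\rangle\le0$ gives

$$\|z_k-y\|^2\le d^2-\gamma\|h\|^2.$$

Since $y=J_{\beta_k}(y+\beta_kb)$, we also have

$$\|x_{k+1}-y\|\le\|g+(1-\alpha_k)(z_k-y)\|.$$

If $d\le\|y\|/4$, the right side is at most $\|g\|+d\le\|y\|/2$.

Otherwise, expand its square. Using $1-\alpha_k\ge1/2$ and

$$2(1-\alpha_k)\|g\|\|h\|\le\tfrac\gamma2(1-\alpha_k)^2\|h\|^2+\tfrac2\gamma\|g\|^2,$$

we find

$$\|x_{k+1}-y\|^2\le(1-\alpha_k)^2d^2-\tfrac18\big(\gamma\|h\|^2+\theta\tau m\big)+\tfrac3\gamma\|g\|^2.$$

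Because $\|y\|/4<d\le\theta\|y\|+\|h\|$, either $\theta>1/8$ or $\|h\|^2>\tau m/64$. The subtracted term is thus at least $\gamma\tau m/512$. By (8) and the choice of $\varepsilon$, it dominates the last term. $\square$

In Lemmas 5 and 6, $A$ is linear and its range is not closed. By Lemma 1 and the observation following it, we may replace $H$ by $H_0$ and so assume that $A$ is injective. Then $B$ is bounded and injective, and has the same range as $A$. Hence $B$ is not bounded below. By (7),

$$\|Bw\|^2\le q(w)\le\langle Qw,w\rangle\le2q(w).\tag{9}$$

It follows that $0\le Q\le I$, that $Q$ is injective, and that $0$ belongs to its spectrum.

Put $\|x\|_\delta^2=\|x\|^2+\delta^{-1}\langle Qx,x\rangle$. Then $\omega(\delta)=\sup_{x\ne0}\langle u,x\rangle/\|x\|_\delta$. From (5), $\omega$ is nondecreasing, $\omega(\delta)/\sqrt\delta$ is nonincreasing, and $\omega(\delta)^2\ge\delta/2$ for $\delta\le1$.

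The following lemma sets aside infinitely many directions on which $J$ is almost the identity, at the cost of only a constant factor in this supremum.

**Lemma 5.** *There are a closed separable subspace $M\ni u$, a number $q_1<1$ and an orthonormal sequence $(f_j)$ in $M$ such that:*

(i) *$\langle Qx,x\rangle\le q_1\|x\|^2$ on $M$;*

(ii) *$f_j\perp u$, $\langle Qf_i,f_j\rangle=0$ for $i\ne j$, and $\langle Qf_j,f_j\rangle\to0$;*

(iii) *for each $\delta>0$, some nonzero $x\in M$ orthogonal to all $f_j$ satisfies $\langle u,x\rangle\ge\frac15\omega(\delta)\|x\|_\delta$.*

*Proof.* The spectral subspaces of $Q$ for the intervals $(2^{-l-1},2^{-l}]$, $l\ge0$, span $H$, and infinitely many of them are nonzero. List the nonzero ones as $H_1,H_2,\dots$ in order of increasing $l$. Choose unit vectors $v_i\in H_i$ so that $u=\sum u_iv_i$ with $u_i\ge0$, and let $M$ be their closed span.

The $v_i$ are also orthogonal for the form of $Q$. The numbers $q_i=\langle Qv_i,v_i\rangle$ decrease to $0$, and $q_1<1$ because $J$ is injective. This proves (i).

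For odd $j$ put $g_j=\sum_{k\ge0}(-2)^{-k}v_{2^kj}$. These vectors have disjoint supports, and each is orthogonal to every $v_i+2v_{2i}$. Let $f_j$ be a unit vector in the span of $g_{4j-3}$ and $g_{4j-1}$ that is orthogonal to $u$. Then (ii) holds.

Finally, let

$$c_i=\frac{\delta u_i}{q_i+\delta},\qquad y=\sum c_iv_i,\qquad y'=\sum c_iv_{2i},\qquad\sigma=\sum c_iu_i.$$

Since $Q\ge q_i/2$ on $H_i$, we have $\omega(\delta)^2\le2\sigma$. Moreover $\langle u,y\rangle=\sigma$, $\langle u,y'\rangle\ge0$ and $\|y'\|_\delta\le\|y\|_\delta=\sqrt\sigma$. The vector $x=y+2y'$ is orthogonal to all $f_j$ and satisfies $\langle u,x\rangle\ge\frac13\sqrt\sigma\,\|x\|_\delta$. This gives (iii). $\square$

**Lemma 6.** *For all $\delta>0$, $\ \frac12\omega(\delta)\le\varrho(\delta)\le2\omega(\delta)$.*

*Proof.* If $w$ is $\delta$-admissible, (9) gives $\|w\|_\delta^2\le2\langle u,w\rangle\le2\omega(\delta)\|w\|_\delta$. This proves the upper bound.

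For the lower bound, let $x=\frac\delta2(Q+\delta I)^{-1}u$ and $w_j=x+sf_j$, where $0<s<\omega(\delta)/2$. Then

$$\langle u,w_j\rangle-\|w_j\|_\delta^2\to\omega(\delta)^2/4-s^2>0.$$

By (9), $w_j$ is $\delta$-admissible for large $j$, and $\lim\|w_j\|\ge s$. $\square$

The last lemma is a classical property of the covariance matrix of an autoregressive sequence.

**Lemma 7.** *For $0\le s\le1$ and real $c_1,\dots,c_m$,*

$$\sum_{j,k}c_jc_ks^{|j-k|}\ge\frac{(\sum_jc_j)^2}{1+m(1-s)}.$$

*Proof.* Take orthonormal vectors $v_1,\dots,v_m$, and put $y_1=v_1$ and $y_{j+1}=sy_j+\sqrt{1-s^2}\,v_{j+1}$. Then $\langle y_j,y_k\rangle=s^{|j-k|}$. The vector

$$v_1+\sqrt{\tfrac{1-s}{1+s}}\,(v_2+\dots+v_m)$$

has inner product $1$ with every $y_j$, and squared norm at most $1+m(1-s)$. Apply the Cauchy–Schwarz inequality. $\square$

## 3. Main results

For $0\le k<n$ and $1\le m\le n$, put

$$\mu_{n,k}=\alpha_k\prod_{j=k+1}^{n-1}(1-\alpha_j),\qquad\pi_{n,m}=\sum_{k=n-m}^{n-1}\mu_{n,k}=1-\prod_{k=n-m}^{n-1}(1-\alpha_k).$$

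Since $\alpha_0=1$, we have $\pi_{n,n}=1$. If $\alpha_k=(k+1)^{-a}$ with $0<a\le1$, then $\pi_{n,m}\ge1/2$ for $m=\lceil n^a\rceil$, and

$$n^{-a}\le\alpha_k\le2n^{-a}\quad(\lfloor n/2\rfloor\le k<n),\qquad\prod_{k=\lfloor n/2\rfloor}^{n-1}(1-\alpha_k)\le\exp(-n^{1-a}/2).\tag{10}$$

We begin with operators that need not be linear.

**Theorem 8.** *Let $(\alpha_n)$ be positive and nonincreasing, and put $r_k=\max\{24\varrho(24\alpha_k),\,3\|u-p\|\sqrt{\alpha_k}\}$. Then*

$$E_n\le\sum_{k<n}\mu_{n,k}r_k\qquad(n\ge1).$$

*In particular, if $\alpha_n=(n+1)^{-a}$ with $0<a<1$, then $E_n\le24\varrho(48n^{-a})+O(n^{-a/2})$.*

*Proof.* Denote the sum by $s_n$. Then $s_{n+1}=\alpha_nr_n+(1-\alpha_n)s_n$, and $s_n\ge r_n$ because $(r_k)$ is nonincreasing. Starting from $\|x_1\|\le r_0=s_1$, Lemma 3 and (6) give $\|x_n\|\le s_n$ by induction. For the last assertion, split the sum at $\lfloor n/2\rfloor$ and use (10) and Lemma 2. $\square$

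We give $\mathcal T$ the topology of uniform convergence on bounded sets, which is completely metrizable. Category arguments in such spaces are treated at length in [13].

**Theorem 9.** *Let $F$ be affine, let (3) hold, and let $\alpha_n=(n+1)^{-a}$ with $0<a<1$. There are $c,C>0$ such that, for each large $n$, the inequality*

$$\|x_n-p\|>\tfrac1{16}\varrho(cn^{-a})-Cn^{-a/2}\tag{11}$$

*holds for some metric projection $T\in\mathcal T$. Moreover, for any infinite set $\mathcal N\subset\mathbb N$, the maps satisfying (11) for infinitely many $n\in\mathcal N$ form a dense $G_\delta$ subset of $\mathcal T$.*

*Proof.* Take $\varepsilon$ from Lemma 4, and set $c=\varepsilon$, $C=1/(4\sqrt\varepsilon)$ and $\tau=n^{-a}$. If $\varrho(\varepsilon\tau)<4\sqrt{\tau/\varepsilon}$, the right side of (11) is negative and every $T$ satisfies it.

Otherwise, choose an $\varepsilon\tau$-admissible vector of norm greater than $\varrho(\varepsilon\tau)/2$, and let $w$ be half of it. By (7), $w$ satisfies the hypotheses of Lemma 4 when $n$ is large. Let $y\in H_0$ and $P$ be as in that lemma, and suppose that $T\in\mathcal T$ satisfies

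$$Tx_k=Px_k\qquad(\lfloor n/2\rfloor\le k<n).\tag{12}$$

Lemma 4 and (10) give

$$\|x_n-y\|\le\max\{2\exp(-n^{1-a}/2),\ \|y\|/2\}.$$

As $\|y\|\ge n^{-a/2}/2$, the maximum equals $\|y\|/2$ for large $n$. Hence

$$\|x_n\|\ge\|y\|/2\ge\|w\|/4>\varrho(\varepsilon\tau)/16,$$

and (11) holds. By Lemma 1, the projection onto $F+[0,y]$ satisfies (12). This proves the first assertion.

Let $U_j$ be the set of maps satisfying (11) for some $n\in\mathcal N$ with $n\ge j$. It is open, because $x_n$ depends continuously on $T$. By Baire's theorem it remains to prove that $U_j$ is dense.

Fix $T_0\in\mathcal T$ and $s>0$. By Theorem 8 and Lemma 2, we can choose $n\in\mathcal N$, $n\ge j$, so large that the preceding argument applies and $E_k\le s/2$ for all $k\ge\lfloor n/2\rfloor$. We may assume that the right side of (11) is nonnegative, so that $y$ and $P$ are defined. For $f\in F$ and $x\in H_0$, put

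$$T(f+x)=\begin{cases}f+\min\{\|Px\|,\,s-\|x\|\}\,\dfrac{y}{\|y\|},&\|x\|\le s,\\[2mm]T_0\Big(f+x-\dfrac{sx}{\|x\|}\Big),&\|x\|\ge s.\end{cases}$$

Each formula is nonexpansive on its region, and both give $f$ when $\|x\|=s$. Any segment splits into at most three pieces, each lying in one region. Hence $T\in\mathcal T$. Also $\|Tz-T_0z\|\le s$ for all $z\in H$. Finally, $Tx=Px$ for $x\in H_0$ with $\|x\|\le s/2$, so (12) holds and $T\in U_j$. $\square$

**Corollary 10.** *Under the assumptions of Theorem 9, let $0<\nu\le1/2$. Then $\|x_n-p\|=O(n^{-a\nu})$ for every $T\in\mathcal T$ if and only if $\varrho(\delta)=O(\delta^\nu)$ as $\delta\to0$.*

*Proof.* Sufficiency follows from Theorem 8. If the condition fails, the monotonicity of $\varrho$ shows that $n^{a\nu}\varrho(cn^{-a})\to\infty$ along some infinite set $\mathcal N$. Apply Theorem 9 to this set. $\square$

**Example 11.** Let $H=\mathbb R^2$, $A(s,t)=(s^3,t^7)$, $u=(1,0)$ and $\beta=1$, with parameters as in Theorem 9. On the unit ball,

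$$2^{-7}(w_1^4+w_2^8)\le q(w)\le w_1^4+w_2^8.$$

Thus $\delta$-admissible vectors satisfy $\|w\|^2\le w_1=O(\delta^{1/3})$. Conversely, $\frac14(\delta^{1/3},\delta^{1/6})$ is $\delta$-admissible for $\delta\le1$. Hence $E_n\asymp n^{-a/6}$, and $\limsup n^{a/6}\|x_n\|>0$ for a generic $T$.

For $T=I$ the iterates remain on the first axis, and Theorem 8 applied on that axis gives $\|x_n\|=O(n^{-a/3})$. So a generic $T$ loses at least half of the exponent, even for the gradient of a convex polynomial in two variables.

Theorem 9 gives no information below the level $\sqrt{\alpha_n}$. We now show that, for linear operators with nonclosed range, the worst error never has smaller order.

**Theorem 12.** *Let $A$ be linear with nonclosed range, and fix $\beta,\bar\beta,\gamma$. There are $T\in\mathcal T$ and $c>0$ such that, for all control parameters satisfying $\alpha_0=1$ and (3),*

$$\|x_n-p\|\ge c\,\pi_{n,m}/\sqrt m\qquad(1\le m\le n).$$

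*In particular, $\|x_n-p\|\ge c/\sqrt n$ for all $n\ge1$.*

*Proof.* As before, we work in $H_0$. Let $G$ stand for any resolvent $J_{\beta'}$ with $1\le\beta'\le\bar\beta$. Since $\langle u,Gu\rangle\ge\|Gu\|^2>0$ and $Gu$ is continuous in $\beta'$, the number $\kappa=\min_G\langle u,Gu\rangle$ lies in $(0,1]$. Put $\eta=\gamma/12$ and $\varepsilon=\eta\kappa/2$.

For a unit vector $f$ we have $\|f-Gf\|\le\bar\beta\|Bf\|$, by the resolvent identity, and $\|f-G^*f\|^2\le2\|f-Gf\|$. In view of (9), we may pass to a subsequence of the vectors in Lemma 5 so that, for all $G$ and all $k\ge1$,

$$\|f_k-Gf_k\|\le\varepsilon16^{-k},\qquad\|f_k-G^*f_k\|\le\varepsilon16^{-k}.\tag{13}$$

Let $\xi_0(x)$ be the distance from $x$ to the closed span of the $f_k$, and let $\xi_k(x)=|\langle x,f_k\rangle|$ for $k\ge1$. Define

$$Tx=\sum_{k\ge0}\xi_k(x)f_{k+1},\qquad N(x)=\sum_{k\ge0}4^{-k}\xi_k(x).$$

The $\xi_k$ are seminorms with $\sum\xi_k(x)^2=\|x\|^2$. Hence $T$ is nonexpansive and $T0=0$. Also, $N$ is a norm with $N(Tx)\le N(x)$ and $N(u)=1$.

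Fix $m$, put $\theta=1-1/(2m)$, and let

$$\psi=\sum_{k\ge1}(1-2^{-k})\theta^kf_k,\qquad\phi=\psi+\eta u.$$

Then $\|\phi\|^2\le\sum_{k\ge0}\theta^{2k}\le2m$. Since $\theta\ge1/2$,

$$\langle\psi,Tx\rangle-\theta\langle\psi,x\rangle\ge\sum_{k\ge0}2^{-k-1}\theta^{k+1}\xi_k(x)\ge\tfrac14N(x).\tag{14}$$

By (13) we have $\|\psi-G^*\psi\|\le\varepsilon$, $\ |\langle u,Gf_j\rangle|\le4^{-j}$, and

$$|\langle\psi,f_j-Gf_j\rangle|\le\varepsilon\sum_{k\ge1}\min\{16^{-j},16^{-k}\}\le\varepsilon4^{-j}.$$

Decomposing $x$ along the $f_j$ and their orthogonal complement, we obtain

$$|\langle\psi,x-Gx\rangle|\le\varepsilon N(x),\qquad|\langle u,Gx\rangle|\le N(x),\qquad|\langle u,x\rangle|\le N(x).\tag{15}$$

In particular, $\langle\phi,Gu\rangle\ge\eta\kappa-\varepsilon=\varepsilon$.

Next let $z=(1-t)x+tTx$ with $\gamma\le t\le1$, and put $\theta'=1-t+t\theta\in[\theta,1]$. Since $N(z)\le N(x)$, (14) and (15) give

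$$\begin{aligned}\langle\phi,Gz\rangle&\ge\langle\psi,z\rangle-(\varepsilon+\eta)N(x)\\&\ge\theta'\langle\phi,x\rangle+(t/4-\varepsilon-2\eta)N(x)\ \ge\ \theta'\langle\phi,x\rangle.\end{aligned}$$

Because the resolvents are linear, induction in (6) shows that $\langle\phi,x_n\rangle\ge0$ for $n\ge1$, and that

$$\langle\phi,x_{n+1}\rangle\ge\varepsilon\alpha_n+\theta(1-\alpha_n)\langle\phi,x_n\rangle.$$

Therefore

$$\sqrt{2m}\,\|x_n\|\ge\langle\phi,x_n\rangle\ge\varepsilon\sum_{k<n}\mu_{n,k}\theta^{n-1-k}\ge\tfrac\varepsilon2\pi_{n,m}.\qquad\square$$

The next construction reaches the full modulus $\omega$ with a linear map. It adapts the isometric dilation of a contraction [15, Chapter I]. The extra coordinates of the dilation are placed inside $H$, in the directions supplied by Lemma 5.

**Theorem 13.** *Let $A$ be linear with nonclosed range. There are a linear $T\in\mathcal T$ and $c>0$ such that, for $\beta_n=\beta$, $\lambda_n=0$ and every sequence $(\alpha_n)\subset[0,1]$ with $\alpha_0=1$,*

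$$\|x_n-p\|\ge c\,\pi_{n,m}\,\omega(1/m)\qquad(1\le m\le n).$$

*In particular, $\|x_n-p\|\ge c\,\omega(1/n)$ for all $n\ge1$.*

*Proof.* We again work in $H_0$, with the notation of Lemma 5. Choose $\eta\in(0,1]$ so that $\kappa:=1-(1+\eta)q_1>0$. Put $s_l=1-2^{-l-1}$ for $l\ge1$, so that $\prod s_l\ge1/2$.

By Lemma 5(ii), there are disjoint infinite subsets of $\{f_j\}$ whose closed spans $K_1,K_2,\dots$ satisfy

$$(1+\eta^{-1})\langle Qz,z\rangle\le(1-s_l^2)\|z\|^2\qquad(z\in K_l).$$

Let $M_0$ be the orthogonal complement of $\bigoplus K_l$ in $M$. It contains $u$ and the vectors in Lemma 5(iii). Let $Q_0$ be the compression of $Q$ to $M_0$, and put $R=I-(1+\eta)Q_0$. This operator is self-adjoint, with spectrum in $[\kappa,1]$. Choose linear isometries $V_l:M_0\to K_l$.

Consider the subspace of vectors $\zeta=x+\sum_lV_ly_l$, where $x,y_l\in M_0$ and $\sum\|y_l\|^2<\infty$. Define an operator $S$ on this subspace by

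$$S\zeta=Rx+V_1(R-R^2)^{1/2}x+\sum_{l\ge1}s_lV_{l+1}y_l.$$

The $K_l$ are mutually orthogonal for the form of $Q$, so

$$\langle Q\zeta,\zeta\rangle\le(1+\eta)\langle Qx,x\rangle+\sum_l(1-s_l^2)\|y_l\|^2.$$

Consequently

$$\|S\zeta\|^2=\langle Rx,x\rangle+\sum_ls_l^2\|y_l\|^2\le\|\zeta\|^2-\langle Q\zeta,\zeta\rangle=\|J\zeta\|^2.$$

As in Douglas's factorization lemma [7], the rule $T(J\zeta)=S\zeta$ defines a linear map of norm at most one. Extend it by continuity, and then by zero on the orthogonal complement of its domain in $H_0$.

For $\lambda_n=0$ and $\beta_n=1$, induction in (2) gives

$$Tx_n=\sum_{k<n}\mu_{n,k}S^{n-k}u.\tag{16}$$

From the definition of $S$,

$$S^ju=R^ju+\sum_{l=1}^js_1\cdots s_{l-1}V_l(R-R^2)^{1/2}R^{j-l}u.$$

Let $\sigma$ be the spectral measure of $R$ associated with $u$. For $1\le j\le k$,

$$\begin{aligned}\langle S^ju,S^ku\rangle&\ge\frac14\int\Big(s^{j+k}+(s-s^2)\sum_{l=1}^js^{j+k-2l}\Big)\,d\sigma(s)\\&=\frac14\int\frac{s^{k-j+1}+s^{j+k}}{1+s}\,d\sigma(s)\ \ge\ \frac\kappa8\int s^{k-j}\,d\sigma(s).\end{aligned}$$

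All these inner products are nonnegative. To bound the norm of (16) from below, we may therefore keep only the terms with $k\ge n-m$. Lemma 7 then yields

$$\|x_n\|^2\ge\|Tx_n\|^2\ge\frac\kappa8\pi_{n,m}^2\int\frac{d\sigma(s)}{1+m(1-s)}\ge\frac\kappa{16}\pi_{n,m}^2\langle(I+mQ_0)^{-1}u,u\rangle.$$

The last inner product is the supremum of $\langle u,x\rangle^2/\|x\|_{1/m}^2$ over nonzero $x\in M_0$. By Lemma 5(iii) it is at least $\omega(1/m)^2/25$. The theorem follows with $c=\sqrt\kappa/20$. $\square$

**Corollary 14.** *Let $A$ be linear and let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$.*

(i) *If the range of $A$ is closed, then $E_n=O(n^{-a})$.*

(ii) *Suppose that the range is not closed. Assume (3) if $a<1$, and assume $\beta_n=\beta$ and $\lambda_n=0$ if $a=1$. Then $E_n\asymp\omega(n^{-a})$. In particular, $\liminf n^{a/2}E_n>0$.*

*Proof.* (i) There is $K$ such that $\|x\|\le K\|Ax\|$ on $D(A)\cap H_0$. Hence every $J_{\beta_n}$ has norm at most $\kappa=(1+K^{-2})^{-1/2}<1$ on $H_0$. Thus $E_{n+1}\le\kappa(\alpha_n+E_n)$, which gives the claim because $\alpha_{n+1}/\alpha_n\to1$.

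(ii) Recall that multiplying $\delta$ by a constant changes $\omega(\delta)$ by at most a constant factor, and that $\omega(\delta)^2\ge\delta/2$ for $\delta\le1$.

For $a<1$, the upper bound follows from Theorem 8 and Lemma 6. Theorem 9 and Lemma 6 give $E_n\ge c_1\omega(n^{-a})-Cn^{-a/2}$. Theorem 12 with $m=\lceil n^a\rceil$ gives $E_n\ge c_2n^{-a/2}$. Together these imply $(1+C/c_2)E_n\ge c_1\omega(n^{-a})$.

For $a=1$ we have $\mu_{n,k}=1/n$, so Theorem 8 and Lemma 6 give

$$E_n\le\frac Cn\sum_{k=1}^n\omega(1/k)\le\frac Cn\,\omega(1/n)\sum_{k=1}^n\sqrt{n/k}\le2C\,\omega(1/n).$$

The lower bound is Theorem 13. $\square$

**Remark 15.** Let $A$ be linear with nonclosed range, and let $\beta_n=\beta$ and $\lambda_n=0$. By Theorem 13 and Corollary 14, the weights $\alpha_n=1/(n+1)$ minimize $E_n$ up to a constant factor among all weights with $\alpha_0=1$.

With these weights and $T=I$, we have $x_n=\frac1n\sum_{k=1}^nJ_\beta^ku$. Writing $B=I-J_\beta$ and telescoping, we get

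$$\|x_n-p\|\le\|u-p-Bv\|+2\|v\|/n\qquad(v\in H).$$

This is $O(1/n)$ when $u-p$ lies in the range of $A$, whereas $E_n\ge c/\sqrt n$.

If $A$ is also skew-adjoint, then $Q=B^*B=BB^*$, and so

$$\omega(\delta)^2=\min_v\big(\|u-p-Bv\|^2+\delta\|v\|^2\big).$$

For every anchor, $n$ steps of (1) then give an error of at most $\sqrt5\,\omega(n^{-2})$. With the map of Theorem 13, the error of (2) stays above $c\,\omega(n^{-2})$ during the first $n^2$ steps, whatever the weights.

**Remark 16.** By the comparison with the exact iteration used in [3], errors change $x_n$ by at most $\sum_{k<n}\|e_k\|\prod_{j=k+1}^{n-1}(1-\alpha_j)$. With this term added, Theorem 8 is a quantitative form of [3, Theorem 6] for nonincreasing weights with $\alpha_0=1$. Some restriction on $\gamma_n$ is needed for the lower bounds, since $\gamma_n=0$ turns (2) into (1). For nonlinear $A$, we have not determined the order of $E_n$ when $F$ is not affine, or when $\varrho(\delta)=O(\sqrt\delta)$.
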